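\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Zbar}{\overline{\mathbb{Z}}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\Spec}{Spec}

\title{Complete Satisfiability Certificates for Uniform Linear Equations with Universal Quantifiers and Uninterpreted Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Satisfiability Certificates}
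\institute{}

\begin{document}
\maketitle

\begin{abstract}
In linear integer arithmetic with universal quantifiers and uninterpreted function symbols, no notion of checkable certificate covers all satisfiable formulas. We study for which quantified constraints such a notion exists. We consider formulas without nested applications that are uniform, meaning that the non-ground arguments of each function symbol differ only by ground offsets. Arities and the number of quantified variables are arbitrary. If the quantified part is a conjunction of linear equations and congruences under one conjunctive guard, then every satisfiable formula has a model generated by commuting integer matrices, and these matrices form a certificate. If, in addition, no uninterpreted constant occurs in an argument or in the guard, then satisfiability is decidable. The proof rests on Rumely's local-global principle for the algebraic integers. The set of permitted constraints is maximal: if one also permits any Presburger predicate that is not a conjunction of equations and congruences, then no sound and complete certificate system exists.
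\end{abstract}

\section{Introduction}

When an SMT solver reports that a quantified formula is satisfiable, one would like to receive a finite object from which this answer can be checked. For uninterpreted functions on the integers, a model is an infinite object, and it is not clear what should stand in for it. For the full logic UFLIA nothing can, since its satisfiable formulas are not recursively enumerable~\cite{Downey,Horbach}.

Ratschan, Nugraha, Janota and Dan\v{c}o~\cite{RNJD} propose induction proofs as certificates. The instances of the quantified part are visited in some well-order, and each is made true by choosing function values that earlier instances have not touched. Their algorithm treats unary functions and one quantified variable with uniform coefficients, and its termination depends on a semantic pivot condition. They leave the decidability of their class open, and name the relaxation of the pivot condition through stronger induction as future work. Stronger arguments are needed even for a single equation. The formula
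\begin{equation}\label{eq:fib}
 f(0,0)=1\;\wedge\;\forall x,y\,.\;13f(x,y)=3f(x+1,y)+2f(x,y+1)
\end{equation}
is satisfiable, but no order of its instances yields such a proof (Example~\ref{ex:fib}).

In this paper, we show that for linear equations and congruences the pivot condition and the bounds on arity and variables can all be dropped. We call a formula \emph{equational} if it has no nested applications, its coefficients are uniform, and its quantified part is a conjunction of equations and congruences under one conjunctive guard. Its ground part is arbitrary. More specifically, we
\begin{itemize}
\item introduce matrix certificates, which carry out induction on an auxiliary state vector, and prove that every satisfiable equational formula has one (Theorem~\ref{thm:complete}),
\item derive this from an interpolation theorem: every integer-valued solution of a system of linear partial difference equations with constant integer coefficients agrees, on any given finite set, with a solution generated by commuting integer matrices (Theorem~\ref{thm:interp} and Corollary~\ref{cor:window}),
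\item give an algorithm that decides satisfiability of equational formulas whose arguments and guard contain no uninterpreted constants (Theorem~\ref{thm:decide}),
\item prove a dichotomy: permitting a further Presburger predicate in the quantified conjunction preserves the existence of a complete certificate system only if that predicate is itself a conjunction of equations and congruences (Theorem~\ref{thm:dichotomy}), and
\item show that the assumptions on constants, coefficients and guards cannot be dropped, and that the class of~\cite{RNJD} is undecidable (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Related Work}

The problem comes from automated reasoning, and the tools come from commutative algebra and number theory.

\paragraph{Certificates and infinite models.}
Our starting point is the first version of~\cite{RNJD}. A later version admits several variables and general linear arguments. There, the user supplies the well-order and a decomposition into regions, and termination still depends on a semantic condition. Model-based instantiation~\cite{GeMoura} is complete for several fragments, but need not terminate when indices have offsets. Elad and Shoham~\cite{EladShoham} obtain decidability from finitely represented infinite models. Their fragments belong to pure first-order logic, where unsatisfiability is recursively enumerable from the outset. Over the standard integers, that half also needs a proof.

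\paragraph{Decision procedures for arrays.}
The array property fragment~\cite{Bradley} excludes offsets on quantified indices. Habermehl et al.~\cite{Habermehl} allow offsets and compare array values by difference bounds. Neither fragment includes general linear equations between values of functions of several variables.

\paragraph{Difference equations.}
Over the complex numbers, Lefranc~\cite{Lefranc} proved that exponential polynomials are dense in the solution space of any system of linear difference equations with constant coefficients on $\Z^d$. Oberst~\cite{Oberst} developed, over fields, the duality between such systems and modules that we also use. Our interpolation theorem is an integer counterpart of Lefranc's theorem. Greenfeld and Tao~\cite{GreenfeldTao} study \emph{bounded} integer solutions. They include a theorem of Austin, by which a single homogeneous equation has a non-zero bounded integer solution iff its polynomial vanishes at a tuple of roots of unity, and they show that this is decidable. Models in UFLIA need not be bounded, and formula~\eqref{eq:fib} has no bounded model. We know of no earlier decision procedure for unbounded integer solutions of such systems in several variables with initial conditions.

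\paragraph{Integral points.}
We use the local-global principle of Rumely~\cite{Rumely} in the form given by Moret-Bailly~\cite{MoretBailly}. Raynaud and Gruson~\cite{RaynaudGruson} describe, in terms of associated primes, when a module over a finitely presented algebra is projective over the base ring. This is close to our description of the elements on which all integer solutions vanish. Our main concern is the further step to solutions of finite rank.

\paragraph{Undecidability and constraint languages.}
Zhao, Zhao and Gan~\cite{ZhaoGan} prove that non-termination of integer linear constraint loops is $\Sigma^0_2$-complete. So, for the predicate $\leq$, complete certificates are already known to be impossible with one variable. Our dichotomy covers all Presburger predicates, but uses more variables. Its proof follows the definability method of constraint satisfaction, which Bodirsky et al.~\cite{Bodirsky} apply to finite instances over $(\Z,+,1)$. Its periodic case is in the spirit of known results on affine operations~\cite{Szendrei}.

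\section{Problem Statement}\label{sec:problem}

All variables and uninterpreted symbols are interpreted over the standard integers. A \emph{term} is an integer linear combination of $1$, variables, uninterpreted constants, and \emph{applications} $f(t_1,\dots,t_a)$, where $a\geq1$ and the terms $t_i$ contain no applications. An \emph{atom} is an equation $s=t$, an inequality $s\leq t$, or a congruence $s\equiv t\pmod m$ with a numeral $m\geq 1$.

\begin{definition}[Equational Formula]\label{def:equational}
A formula
\[ F\wedge\forall\bar x\,.\,(G\Rightarrow Q) \]
is \emph{equational} iff
\begin{itemize}
\item $F$ is a Boolean combination of ground atoms,
\item the \emph{guard} $G$ is a possibly empty conjunction of atoms without applications,
\item $Q$ is a conjunction of equations and congruences, and
\item $Q$ is \emph{uniform}: for every $f$ there is an integer matrix $A_f$ such that each non-ground application of $f$ in $Q$ has the form $f(A_f\bar x+b)$ with $b$ ground.
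\end{itemize}
An \emph{index constant} is an uninterpreted constant that occurs in $G$ or in an argument of an application.
\end{definition}

For unary functions and one variable, uniformity is the condition on coefficients in~\cite{RNJD}. That paper permits arbitrary quantifier-free $Q$ under its pivot condition, so neither class contains the other.

\begin{example}
Formula~\eqref{eq:fib} is equational and has no index constants. The formula
\begin{align*}
f(0,0)>g(c)\wedge\forall x,y\,.\,\bigl(0\leq y\leq x\Rightarrow{}& 2f(x+1,y)=3f(x,y+c)+g(x-y)+x\\
&\wedge\; g(x-y+1)\equiv g(x-y)\pmod 5\bigr)
\end{align*}
is equational and has the index constant $c$.
\end{example}

\begin{example}[Not Equational]
The formula $\forall x\,.\,f(3x+1)=f(x)$ is not uniform. The formula $\forall x\,.\,f(x+1)\neq f(x)$ has a disequation under the quantifier.
\end{example}

A \emph{complete certificate system} for a decidable class of formulas is a decidable relation between formulas and finite strings such that a formula of the class is satisfiable iff it is related to some string. Such a system exists iff the satisfiable formulas of the class are recursively enumerable. In particular, none exists if satisfiability is $\Pi^0_1$-hard.

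\section{Notation and Terminology}\label{sec:notation}

As in~\cite{RNJD}, a \emph{cell} is an uninterpreted constant or an application whose arguments are integers. We write $\unit_i$ for the $i$-th unit vector and use multi-indices, so that $X^\alpha=X_1^{\alpha_1}\cdots X_d^{\alpha_d}$ for $\alpha\in\N^d$. A \emph{coset} is a translate of a subgroup of some $\Z^k$.

Rings are commutative with $1$. A \emph{functional} on an abelian group, ring or module is an additive map to $\Z$. A ring is \emph{torsionless} iff for each of its non-zero elements there is a functional that does not vanish on it. For a module $M$ over a ring $R$, let $\cK(M)$ be the set of submodules $K$ such that $M/K$ is a free abelian group of finite rank. This set is closed under finite intersections. A functional on $M$ has \emph{finite rank} iff it vanishes on some $K\in\cK(M)$. The functionals of finite rank form a group.

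We write $\Zbar$ for the ring of all algebraic integers. An \emph{integral point} of a ring $A$ is a ring homomorphism $A\to\Zbar$. The following is the main published result that we use.

\begin{theorem}[Rumely, Moret-Bailly]\label{thm:rumely}
\begin{enumerate}
\item[(a)] Let $O$ be the ring of integers of a number field. Let $\cX\to\Spec O$ be a separated surjective morphism of finite type such that $\cX$ is irreducible and the generic fiber is geometrically irreducible. Then $\cX$ has a closed subscheme that is finite and surjective over $\Spec O$.
\item[(b)] It is decidable whether finitely many given polynomials in $\Z[X_1,\dots,X_d]$ have a common zero in $\Zbar^d$.
\end{enumerate}
\end{theorem}

Part (a) is \cite[Th\'eor\`eme~1.7]{MoretBailly}, see also \cite[Theorem~7.9]{GLL}. Part (b) is in~\cite{Rumely}, see also~\cite{vdDries}. We also use these standard facts.
\begin{description}
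\item[(F1)] If $M$ is a finitely generated module over a Noetherian local ring with maximal ideal $\fm$, then $\bigcap_n\fm^nM=0$ \cite[\S8]{Matsumura}.
\item[(F2)] If $R\to R'$ is a flat map of Noetherian rings and $M$ is an $R$-module, then each associated prime of the $R'$-module $M\otimes_RR'$ is an associated prime of $(R/\fp)\otimes_RR'$ for some associated prime $\fp$ of $M$ \cite[Theorem~23.2]{Matsumura}.
\item[(F3)] Maximal ideals of finitely generated rings have finite residue fields. The normalization $A'$ of a finitely generated domain $A$ is a finite $A$-module, and the completion of $A'$ at any maximal ideal is a domain \cite[7.8.3]{EGA}.
\item[(F4)] Given an integer matrix $A$ and vector $b$, one can compute finite sets $D_1$ and $D_0$ of non-negative integer solutions of $A\alpha=b$ and $A\alpha=0$, respectively, such that every non-negative integer solution of $A\alpha=b$ is an element of $D_1$ plus a sum of elements of $D_0$ \cite{Pottier}.
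\end{description}

\section{Matrix Certificates}\label{sec:certificates}

We first remove guards, congruences and coefficient matrices from equational formulas, and then define certificates for the result.

\begin{definition}[System]
Let $R=\Z[X_1,\dots,X_d]$, and let $\varepsilon_1,\dots,\varepsilon_k$ be the standard basis of $R^k$. For $g=(g_1,\dots,g_k)\colon\N^d\to\Z^k$, let $\lambda_g$ be the functional on $R^k$ with $\lambda_g(X^\alpha\varepsilon_j)=g_j(\alpha)$. A \emph{system} is a finite set $E\subseteq R^k$. The function $g$ is a \emph{solution} of $E$ iff $\lambda_g(X^\alpha w)=0$ for all $w\in E$ and $\alpha\in\N^d$.
\end{definition}

For example, $(1-2X_1)\varepsilon_1$ stands for the equation $g_1(\bar y)=2g_1(\bar y+\unit_1)$, required for all $\bar y\in\N^d$. Let $\langle E\rangle$ be the submodule generated by $E$, and let $M_E=R^k/\langle E\rangle$. Then $g\mapsto\lambda_g$ identifies the solutions of $E$ with the functionals on $M_E$.

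\begin{lemma}[Normal Form]\label{lem:normal}
Let $\phi$ be an equational formula without index constants, and let $c_1,\dots,c_l$ be the distinct cells of its ground part. One can compute a system $E\subseteq R^k$ with $k\geq l$ and a conjunction $H(z_1,\dots,z_k)$ of linear equations such that, for all integers $a_1,\dots,a_l$, the following are equivalent:
\begin{itemize}
\item the quantified part of $\phi$ has a model in which each $c_i$ has the value $a_i$;
\item $E$ has a solution $g$ with $H(g(0))$ and $g_i(0)=a_i$ for $i\leq l$.
\end{itemize}
The values of such a model can be computed from those of $g$.
\end{lemma}

Proofs that do not follow their statement are in the appendix. Let $F^*(z_1,\dots,z_k)$ be the conjunction of $H$ and the ground part, with $z_i$ in place of $c_i$. We call $(E,F^*)$ the \emph{normal form} of $\phi$. Thus $\phi$ is satisfiable iff $E$ has a solution $g$ with $F^*(g(0))$.

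\begin{definition}[Matrix Solution]\label{def:matrixsol}
Let $B_1,\dots,B_d\in\Z^{n\times n}$ be commuting matrices, let $u_1,\dots,u_k\in\Z^n$ be row vectors, and let $v\in\Z^n$ be a column vector. If
\[ \sum_{j=1}^k u_j\,q_j(B_1,\dots,B_d)=0\qquad\text{for all }(q_1,\dots,q_k)\in E, \]
then the function $g$ with $g_j(\alpha)=u_jB^\alpha v$ is a \emph{matrix solution} of $E$.
\end{definition}

\begin{definition}[Matrix Certificate]
A \emph{matrix certificate} for an equational formula $\phi$ consists of
\begin{itemize}
\item integer values for the index constants, and
\item the matrices and vectors of a matrix solution $g$ of $E$ with $F^*(g(0))$, where $(E,F^*)$ is the normal form of $\phi$ after substituting these values.
\end{itemize}
\end{definition}

Once the normal form is computed, checking a certificate takes only matrix arithmetic and the evaluation of one ground formula. The certificate describes an induction on a state $s(\alpha)\in\Z^n$, with base case $s(0)=v$ and steps $s(\alpha+\unit_i)=B_is(\alpha)$. Since the matrices commute, the order of the steps is irrelevant. The state may carry information that the cells of a single instance do not, so it acts as a strengthened induction hypothesis.

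\begin{property}[Soundness]\label{prop:sound}
The matrix solutions of $E$ are exactly the solutions $g$ for which $\lambda_g$ has finite rank on $M_E$. In particular, an equational formula with a matrix certificate is satisfiable and has a computable model.
\end{property}

\begin{proof}
Given a matrix solution, let $X_i$ act on row vectors by right multiplication with $B_i$. By Definition~\ref{def:matrixsol}, $\varepsilon_j\mapsto u_j$ defines an $R$-linear map $\rho\colon M_E\to\Z^n$. We have $\lambda_g(m)=\rho(m)v$ and $\ker\rho\in\cK(M_E)$. Conversely, let $\lambda_g$ vanish on $K\in\cK(M_E)$, and choose a basis of the group $M_E/K$. Take for $B_i$ the matrix of $X_i$, for $u_j$ the coordinates of $\varepsilon_j$, and for $v$ the values of $\lambda_g$ on the basis. The last claim follows from Lemma~\ref{lem:normal}.\qed
\end{proof}

\begin{example}\label{ex:fib}
Let $T=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. The matrices
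\[ B_1=T^3=\begin{pmatrix}3&2\\2&1\end{pmatrix},\qquad B_2=T^{-4}=\begin{pmatrix}2&-3\\-3&5\end{pmatrix} \]
commute, have integer inverses, and satisfy $3B_1+2B_2=13I$. Hence the upper left entry of $B_1^xB_2^y$, which is the Fibonacci number with index $3x-4y+1$, gives a model of formula~\eqref{eq:fib}.

This formula has no certificate in the sense of~\cite{RNJD}, even if finitely many instances are first moved to the ground part. Such a certificate fixes finitely many cells. It assigns pairwise disjoint sets of propagated cells to the instances, and each instance must be solvable for its propagated cells, whatever the values of its other non-fixed cells. The coefficients $13$, $3$, $2$ are pairwise coprime and none is a unit. So each instance without fixed cells needs at least two propagated cells. The instances in $[1,n]^2$ then need $2n^2-O(1)$ cells, but contain at most $(n+1)^2$.
\end{example}

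\section{Completeness}\label{sec:completeness}

Throughout this section, $R$ is any finitely generated ring and $M$ is a finitely generated $R$-module. Over $\Z$, an element of $M$ can be non-zero although every functional vanishes on it. The following definition will turn out to describe exactly these elements.

\begin{definition}[Null Submodule]
The \emph{null submodule} $N(M)$ is the set of all $m\in M$ such that the ring $R/\Ann(m)$ has no integral point.
\end{definition}

Equivalently, $m\in N(M)$ iff $m$ is zero in the localization $M_\fq$ for every kernel $\fq$ of an integral point of $R$. Hence $N(M)$ is a submodule. Factoring it out does not change these localizations, so $N(M/N(M))=0$. For such a kernel $\fq$ and $n\geq1$, put
\[ K(\fq,n)=\{m\in M\mid cm\in\fq^nM\text{ for some integer }c\neq0\}. \]

\begin{lemma}[Separation]\label{lem:separate}
Each $K(\fq,n)$ belongs to $\cK(M)$, and each element outside $N(M)$ lies outside some $K(\fq,n)$. In particular, a finitely generated domain with an integral point is torsionless.
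\end{lemma}

\begin{proof}
The ring $R/\fq$ is generated by finitely many algebraic integers, so it is finitely generated as a group. The same then holds for each $\fq^iM/\fq^{i+1}M$, and hence for $M/\fq^nM$. The quotient of this group by its torsion subgroup is $M/K(\fq,n)$.

If $m\notin N(M)$, then $m\neq0$ in some $M_\fq$. By (F1), $m\notin\fq^nM_\fq$ for some $n$. Non-zero integers are units in $R_\fq$, so $m\notin K(\fq,n)$. For the last claim, take both $R$ and $M$ to be the domain, so that $N(M)=0$.\qed
\end{proof}

The next lemma gives the converse of the last claim, with control over where the point lies. Its proof uses Theorem~\ref{thm:rumely}(a).

\begin{lemma}[Integral Points]\label{lem:point}
Let $A$ be a finitely generated torsionless ring and $\fm$ a maximal ideal of $A$. Then $A$ has an integral point whose kernel is contained in $\fm$.
\end{lemma}

Separation alone would reproduce given values of a solution only up to a common integer factor. To remove the factor, we need to lift finite quotients of $M$ to quotients that are free of finite rank.

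\begin{lemma}[Lifting]\label{lem:lift}
Assume that $N(M)=0$. For every maximal ideal $\fm$ of $R$ and every $r\geq1$ there is $K\in\cK(M)$ with $K\subseteq\fm^rM$.
\end{lemma}

\begin{theorem}[Integer Interpolation]\label{thm:interp}
Let $M$ be a finitely generated module over a finitely generated ring $R$, and let $\bar M=M/N(M)$.
\begin{enumerate}
\item[(a)] Every functional on $M$ vanishes on $N(M)$.
\item[(b)] Let $V_0$ be a finitely generated subgroup of $\bar M$, and let
\[V=\{m\in\bar M\mid cm\in V_0\text{ for some integer }c\neq0\}.\]
Then $V$ is a free abelian group of finite rank, and every functional on $V$ extends to a functional of finite rank on $\bar M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume that $\lambda(m)\neq0$. Then $I=\{a\in R\mid\lambda(abm)=0\text{ for all }b\in R\}$ is a proper ideal containing $\Ann(m)$. The functionals $a\mapsto\lambda(abm)$ show that $R/I$ is torsionless. By Lemma~\ref{lem:point}, $R/I$ has an integral point, and so $m\notin N(M)$.

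(b) The space $V\otimes\mathbb{Q}$ has finite dimension. Choose $K\in\cK(\bar M)$ such that $(K\cap V)\otimes\mathbb{Q}$ has minimal dimension. Suppose that $0\neq v\in K\cap V$. By Lemma~\ref{lem:separate}, some $K'\in\cK(\bar M)$ omits $v$, and hence all non-zero integer multiples of $v$. Then $K\cap K'$ contradicts minimality. So $V$ embeds in $\bar M/K$ and is free of finite rank.

Let $V^*$ be the group of functionals on $V$. The restrictions of functionals of finite rank form a subgroup $\Lambda\subseteq V^*$. Suppose that $\Lambda\neq V^*$. Then $\Lambda$ lies in the kernel of a surjection $V^*\to\Z/p\Z$ for some prime $p$. This surjection has the form $\nu\mapsto\nu(v)\bmod p$ for some $v\in V\setminus pV$. By the definition of $V$, we have $v\notin p\bar M$.

Choose a maximal ideal $\fm$ containing the annihilator of the image of $v$ in $\bar M/p\bar M$. By (F1), applied to $(\bar M/p\bar M)_\fm$, there is $r$ with $v\notin p\bar M+\fm^r\bar M$. Lemma~\ref{lem:lift} gives $K''\in\cK(\bar M)$ with $K''\subseteq\fm^r\bar M$. The image of $v$ in the free abelian group $\bar M/K''$ is therefore not divisible by $p$. So some coordinate functional $\mu$ of this group has $p\nmid\mu(v)$. Since $\mu$ has finite rank on $\bar M$, this contradicts the choice of $v$.\qed
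\end{proof}

\begin{corollary}\label{cor:window}
For every solution $g$ of a system $E$ and every finite $W\subseteq\N^d$, some matrix solution of $E$ agrees with $g$ on $W$.
\end{corollary}

\begin{proof}
Take $M=M_E$. By Theorem~\ref{thm:interp}(a), $\lambda_g$ is a functional on $\bar M$. Let $V_0$ be generated by the images of $X^\alpha\varepsilon_j$ for $\alpha\in W$ and $j\leq k$. Apply part (b) to the restriction of $\lambda_g$ to $V$, and then Property~\ref{prop:sound}.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
An equational formula is satisfiable iff it has a matrix certificate.
\end{theorem}

\begin{proof}
One direction is Property~\ref{prop:sound}. For the other, take the values of the index constants from a model. The resulting normal form $(E,F^*)$ has a solution $g$ with $F^*(g(0))$. Apply Corollary~\ref{cor:window} with $W=\{0\}$.\qed
\end{proof}

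\section{Algorithm}\label{sec:algorithm}

By Theorem~\ref{thm:complete}, a search for certificates succeeds on all satisfiable equational formulas. Instantiation alone does not settle the unsatisfiable ones.

\begin{example}[No Finite Refutation by Instances]\label{ex:half}
The formula
\[ f(0)\neq0\wedge\forall x\,.\,\bigl(0\leq x\Rightarrow f(x)=2f(x+1)\bigr) \]
is unsatisfiable, although the ground part is consistent with every finite set of instances. In the module of the equation, the generator that represents $f(0)$ is annihilated by $1-2X$, which has no zero in $\Zbar$. So this generator lies in the null submodule, and Theorem~\ref{thm:interp}(a) supplies the missing consequence $f(0)=0$.
\end{example}

We show that consequences of this kind always suffice. Let $(E,F^*)$ be a normal form, and let $\tilde N\subseteq R^k$ be the preimage of $N(M_E)$. Ideals of $R$ are finitely generated. Hence $w\in\tilde N$ iff there are $q_1,\dots,q_s\in R$ without a common zero in $\Zbar^d$ such that each $q_iw$ lies in $\langle E\rangle$. By Theorem~\ref{thm:rumely}(b), we can therefore compute an enumeration $w_1,w_2,\dots$ of $\tilde N$, with repetitions allowed. We can also enumerate the matrix solutions $g^{(1)},g^{(2)},\dots$ of $E$. Define subgroups of $\Z^k$ by
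\begin{align*}
L&=\{g(0)\mid g\text{ is a solution of }E\},\\
L_r&=\Z\,g^{(1)}(0)+\dots+\Z\,g^{(r)}(0),\\
U_r&=\{g(0)\mid g\colon\N^d\to\Z^k,\ \lambda_g(w_1)=\dots=\lambda_g(w_r)=0\}.
\end{align*}
The definition of $U_r$ involves finitely many linear equations in finitely many values of $g$. So generators of $L_r$ and $U_r$ are computable, and both tests in Algorithm~\ref{alg:decide} are quantifier-free satisfiability problems of linear integer arithmetic.

\begin{algorithm}
\caption{Satisfiability Check for Equational Formulas}\label{alg:decide}
\begin{algorithmic}[1]
\Require an equational formula $\phi$ without index constants
\Ensure \textsc{Sat} or \textsc{Unsat}
\State compute the normal form $(E,F^*)$ of $\phi$
\For{$r=1,2,\dots$}
 \If{no element of $U_r$ satisfies $F^*$} \Return \textsc{Unsat} \EndIf
 \If{some element of $L_r$ satisfies $F^*$} \Return \textsc{Sat} \EndIf
\EndFor
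\end{algorithmic}
\end{algorithm}

\begin{theorem}[Decidability]\label{thm:decide}
For every equational formula without index constants, Algorithm~\ref{alg:decide} terminates with the correct answer. Moreover, the set of assignments to the cells of the ground part that extend to a model of the quantified part is empty or a coset, and it can be computed.
\end{theorem}

\begin{proof}
We have $L_r\subseteq L$ by Property~\ref{prop:sound}, and $L\subseteq U_r$ by Theorem~\ref{thm:interp}(a). So both answers are correct. For termination, we show that $L_r=L=U_r$ for all large $r$. The group $L$ is finitely generated, and by Corollary~\ref{cor:window} each generator is some $g^{(i)}(0)$. This gives the first equality.

For the second, apply Theorem~\ref{thm:interp}(b) to the subgroup $V_0$ of $R^k/\tilde N$ generated by $\varepsilon_1,\dots,\varepsilon_k$. Since $V$ is finitely generated, there is a finitely generated subgroup $Y\subseteq R^k$ that contains all $\varepsilon_j$ and whose image in $R^k/\tilde N$ contains $V$. For large $r$, the list $w_1,\dots,w_r$ includes generators of the group $Y\cap\tilde N$. Let $\lambda_g$ vanish on this list. Then $\lambda_g$ induces a functional on the image of $Y$, and hence on $V$. The latter extends to $R^k/\tilde N$. The extension corresponds to a solution $g'$ of $E$ with $g'(0)=g(0)$. Thus $U_r\subseteq L$.

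Finally, $L$ can be computed by increasing $r$ until $L_r=U_r$. By Lemma~\ref{lem:normal}, the set in the last claim is a projection of $\{z\in L\mid H(z)\}$.\qed
\end{proof}

An integer combination of matrix solutions is a matrix solution with block diagonal matrices, so the answer \textsc{Sat} comes with a certificate. The last claim of the theorem means that the quantified part can be replaced by finitely many ground equations and congruences.

We prove no upper bound on the running time or on the size of certificates. The problem is EXPSPACE-hard, since the formulas
\[ f(a)\neq f(b)\wedge\forall\bar x\,.\,\Bigl(\bar x\geq0\Rightarrow\bigwedge\nolimits_if(\bar x+a_i)=f(\bar x+b_i)\Bigr), \]
with vectors $a,b,a_i,b_i$ of natural numbers, express the complement of the word problem for commutative semigroups~\cite{MayrMeyer}.

With one quantified variable, the restriction on guards can be lifted. This covers different equations on different ranges of an array.

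\begin{corollary}[One Variable]\label{cor:one}
Consider formulas $F\wedge\bigwedge_j\forall x\,.\,(G_j\Rightarrow Q_j)$, where $F$ is ground, each $G_j$ is any Boolean combination of atoms without applications, and $\bigwedge_jQ_j$ is a uniform conjunction of equations and congruences. These formulas have a complete certificate system. Their satisfiability is decidable if no uninterpreted constant occurs in an argument or a guard.
\end{corollary}

\section{Limits of Certification}\label{sec:limits}

We now ask which other constraints could be permitted under the quantifier. For a Presburger-definable relation $P\subseteq\Z^k$, a \emph{$P$-formula} is defined like an equational formula, except that $Q$ may also have conjuncts $P(t_1,\dots,t_k)$ with terms $t_i$. Uniformity is still required.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $P\subseteq\Z^k$ be Presburger-definable.
\begin{enumerate}
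\item[(a)] If $P$ is empty or a coset, then $P$-formulas have a complete certificate system, and satisfiability of $P$-formulas without index constants is decidable.
\item[(b)] Otherwise, satisfiability of $P$-formulas is $\Pi^0_1$-hard, even without index constants and with the empty guard. Hence no complete certificate system exists.
\end{enumerate}
\end{theorem}

The relations in (a) are exactly those defined by conjunctions of equations and congruences. So, among the sets of Presburger constraints that contain the linear equations, there is a unique largest one whose uniform formulas have a complete certificate system, and matrix certificates are such a system for it.

The other assumptions cannot be dropped either. The reductions for this follow standard patterns~\cite{Conway,Matiyasevich,Minsky}.

\begin{theorem}[Remaining Assumptions]\label{thm:limits}
\begin{enumerate}
\item[(a)] Satisfiability of equational formulas with index constants is undecidable, even with one variable, unary functions and the empty guard.
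\item[(b)] If uniformity is dropped, satisfiability is $\Pi^0_1$-hard, even with one variable, one unary function, the empty guard and no index constants.
\item[(c)] If each conjunct of $Q$ may have its own guard, satisfiability is $\Pi^0_1$-hard, even with two variables and no index constants.
\end{enumerate}
\end{theorem}

The formulas in (a) belong to the class whose decidability is left open in the first version of~\cite{RNJD}, so that class is undecidable. Part (a) also shows that Theorem~\ref{thm:complete} cannot be strengthened to a decision procedure for all equational formulas.

\section{Conclusion}

For uniform conjunctions of linear equations and congruences under one conjunctive guard, induction on a finite vector of auxiliary integers certifies every satisfiable formula, with no pivot condition and no order supplied by the user. Without index constants, satisfiability is decidable. Permitting any further Presburger constraint rules out complete certificates, so methods for richer classes must rely on additional conditions, as the method of~\cite{RNJD} does. Our algorithm proceeds by enumeration and has not been implemented. Bounds on the dimension of the matrices, and a direct way to construct them, are the natural next steps towards use in a solver.

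\begin{thebibliography}{99}

\bibitem{Berger} Berger, R.: The undecidability of the domino problem. Mem. Amer. Math. Soc. \textbf{66} (1966)

\bibitem{Bodirsky} Bodirsky, M., Martin, B., Mamino, M., Mottet, A.: The complexity of disjunctive linear Diophantine constraints. In: MFCS (2018)

\bibitem{Bradley} Bradley, A.R., Manna, Z., Sipma, H.B.: What's decidable about arrays? In: VMCAI (2006)

\bibitem{Conway} Conway, J.H.: Unpredictable iterations. In: Proc. Number Theory Conference, Boulder, pp. 49--52 (1972)

\bibitem{Downey} Downey, P.J.: Undecidability of Presburger arithmetic with a single monadic predicate letter. Tech. rep., Harvard University (1972)

\bibitem{vdDries} van den Dries, L.: Elimination theory for the ring of algebraic integers. J. Reine Angew. Math. \textbf{388}, 189--205 (1988)

\bibitem{EladShoham} Elad, N., Shoham, S.: Decidability results for fragments of first-order logic via a symbolic model property. In: LICS (2026), arXiv:2605.05840

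\bibitem{GLL} Gabber, O., Liu, Q., Lorenzini, D.: Hypersurfaces in projective schemes and a moving lemma. Duke Math. J. \textbf{164}, 1187--1270 (2015), arXiv:1404.5366

\bibitem{GeMoura} Ge, Y., de Moura, L.: Complete instantiation for quantified formulas in satisfiability modulo theories. In: CAV (2009)

\bibitem{GreenfeldTao} Greenfeld, R., Tao, T.: Some variants of the periodic tiling conjecture. arXiv:2505.06757 (2025)

\bibitem{EGA} Grothendieck, A.: \'El\'ements de g\'eom\'etrie alg\'ebrique IV, seconde partie. Publ. Math. IH\'ES \textbf{24} (1965)

\bibitem{Habermehl} Habermehl, P., Iosif, R., Vojnar, T.: What else is decidable about integer arrays? In: FoSSaCS (2008)

\bibitem{Horbach} Horbach, M., Voigt, M., Weidenbach, C.: The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212 (2017)

\bibitem{Lefranc} Lefranc, M.: Analyse spectrale sur $Z_n$. C. R. Acad. Sci. Paris \textbf{246}, 1951--1953 (1958)

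\bibitem{Matiyasevich} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{Matsumura} Matsumura, H.: Commutative Ring Theory. Cambridge University Press (1986)

\bibitem{MayrMeyer} Mayr, E.W., Meyer, A.R.: The complexity of the word problems for commutative semigroups and polynomial ideals. Adv. Math. \textbf{46}, 305--329 (1982)

\bibitem{Minsky} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{MoretBailly} Moret-Bailly, L.: Groupes de Picard et probl\`emes de Skolem I. Ann. Sci. \'Ecole Norm. Sup. \textbf{22}, 161--179 (1989)

\bibitem{Oberst} Oberst, U.: Multidimensional constant linear systems. Acta Appl. Math. \textbf{20}, 1--175 (1990)

\bibitem{Pottier} Pottier, L.: Minimal solutions of linear Diophantine systems: bounds and algorithms. In: RTA (1991)

\bibitem{RNJD} Ratschan, S., Nugraha, A., Janota, M., Dan\v{c}o, M.: Inductive satisfiability certification for universal quantifiers and uninterpreted function symbols. arXiv:2602.16335 (2026)

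\bibitem{RaynaudGruson} Raynaud, M., Gruson, L.: Crit\`eres de platitude et de projectivit\'e. Invent. Math. \textbf{13}, 1--89 (1971)

\bibitem{Rumely} Rumely, R.: Arithmetic over the ring of all algebraic integers. J. Reine Angew. Math. \textbf{368}, 127--133 (1986)

\bibitem{Szendrei} Szendrei, \'A.: Clones in Universal Algebra. Presses de l'Universit\'e de Montr\'eal (1986)

\bibitem{ZhaoGan} Zhao, Y., Zhao, T., Gan, T.: On the termination of linear constraint loops. arXiv:2612.20477 (2026)

\end{thebibliography}

\appendix

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:normal}:}

We transform the quantified part in four steps.

\begin{enumerate}
\item \textbf{Ground applications and congruences.}
Replace each ground application $f(b)$ in $Q$ by a fresh constant $c$, and record the ground equation $c=f(b)$. Replace each congruence $s\equiv t\pmod m$ in $Q$ by $s=t+m\,h(\bar x)$, with a fresh symbol $h$. The result is still uniform.

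\item \textbf{The guard.}
Write integer variables as differences of natural ones, and introduce slack variables for the inequalities and congruences of $G$. This presents the set defined by $G$ as a linear image of the non-negative integer solutions of a system of linear equations. By (F4), the set equals $\bigcup_{i=1}^r(\zeta_i+C\N^d)$ for computable vectors $\zeta_i$ and a computable matrix $C$. So the quantified part is equivalent to
\[ \forall\bar y\in\N^d\,.\;\bigwedge_{i=1}^rQ[\bar x\leftarrow \zeta_i+C\bar y]. \]
All applications of $f$ here have the coefficient matrix $A_fC$, which we again call $A_f$. If $f$ does not occur here, put $A_f=0$. We treat constants as function symbols of arity $0$, whose matrix has no rows.

\item \textbf{Arguments.}
Let $\mathcal{T}$ be the set of pairs $(f,b)$ such that $f(A_f\bar y+b)$ occurs in the quantified part, or $f(b)$ occurs in $F$ or in a recorded equation. For each pair, introduce a function $g_{f,b}$ on $\N^d$, intended to be $\bar y\mapsto f(A_f\bar y+b)$. A family of such functions comes from an interpretation iff, for all $(f,b),(f,b')\in\mathcal{T}$ and $\alpha,\alpha'\in\N^d$,
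\begin{equation}\label{eq:consistent}
A_f\alpha+b=A_f\alpha'+b'\quad\Longrightarrow\quad g_{f,b}(\alpha)=g_{f,b'}(\alpha').
\end{equation}
Indeed, under this condition we may put $f(A_f\alpha+b)=g_{f,b}(\alpha)$ and give all other cells the value $0$. This interpretation is computable from the family.

For each two pairs $(f,b),(f,b')$, apply (F4) to the premise of~\eqref{eq:consistent}, with unknowns $(\alpha,\alpha')$. Add the quantified equations
\begin{align*}
g_{f,b}(\bar y+\beta)&=g_{f,b'}(\bar y+\beta')&&\text{for }(\beta,\beta')\in D_1,\\
g_{f,b}(\bar y+\gamma)&=g_{f,b}(\bar y+\gamma')&&\text{for }(\gamma,\gamma')\in D_0.
\end{align*}
These are special cases of~\eqref{eq:consistent}. They also imply it: if $(\alpha,\alpha')=(\beta,\beta')+\sum_i(\gamma_i,\gamma'_i)$, then exchanging one $\gamma_i$ at a time gives
\[ g_{f,b}(\alpha)=g_{f,b}\Bigl(\beta+\sum\nolimits_i\gamma'_i\Bigr)=g_{f,b'}(\alpha'). \]
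Now replace $f(A_f\bar y+b)$ by $g_{f,b}(\bar y)$ in the quantified part, and $f(b)$ by $g_{f,b}(0)$ in the recorded equations.

\item \textbf{Numerals and variables.}
Introduce functions $h_0,\dots,h_d$ with the quantified equations
\[ h_0(\bar y+\unit_j)=h_0(\bar y),\qquad h_i(\bar y+\unit_j)=h_i(\bar y)+\delta_{ij}h_0(\bar y)\qquad(1\leq i,j\leq d). \]
Record $h_0(0)=1$ and $h_i(0)=0$ for $i\geq1$. This forces $h_0(\bar y)=1$ and $h_i(\bar y)=y_i$. In the quantified equations, outside of arguments, replace each summand $c\in\Z$ by $c\,h_0(\bar y)$ and each $y_i$ by $h_i(\bar y)$.
\end{enumerate}

The quantified equations are now homogeneous with constant coefficients, so they form a system $E$. The recorded equations form $H$. Number the functions so that those belonging to $c_1,\dots,c_l$ come first. Each step preserves the set of possible values of these cells.\qed

\subsection*{Proof of Lemma~\ref{lem:point}:}

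\paragraph{A component that meets every fiber.}
Choose a number field $\mathbb{K}$ over which all minimal primes of $A\otimes\Qbar$ are defined. Then the irreducible components of $\Spec(A\otimes\mathbb{K})$ are geometrically irreducible. Let $O$ be the ring of integers of $\mathbb{K}$, and let $A_O=A\otimes_\Z O$. This ring is finite and free over $A$, so it has a maximal ideal $\fn$ lying over $\fm$. Choose a minimal prime $\fP\subseteq\fn$, and put $B=A_O/\fP$.

Since $A$ is torsionless, it embeds as a group in a product $\Z^J$. Since $O$ is free of finite rank over $\Z$, the $O$-module $A_O$ embeds in $O^J$. A minimal prime is associated, so $B$ embeds in $A_O$ as a module. Hence $B$ is isomorphic to a non-zero $O$-submodule of $O^J$. This has two consequences.
\begin{itemize}
\item $B$ is torsion-free over $O$. So the generic fiber of $\cX=\Spec B$ over $S=\Spec O$ is an irreducible component of $\Spec(A\otimes\mathbb{K})$, and is geometrically irreducible.
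\item $\fl B\neq B$ for every maximal ideal $\fl$ of $O$. Otherwise $B=\fl^nB$ for all $n$, and all coordinates of all elements of $B$ would lie in $\bigcap_n\fl^n=0$.
\end{itemize}
In particular, $\cX\to S$ is surjective.

\paragraph{Passing through a given point.}
Prescribing a closed point is a known refinement of Rumely's theorem. We derive it from Theorem~\ref{thm:rumely}(a). Let $x\in\cX$ be the closed point given by $\fn$. Its residue field is finite, so it lies over a closed point $s\in S$. Let $\pi\colon\cX'\to\cX$ be the blow-up at $x$. The scheme $\cX'$ is integral, and $\pi$ is projective, surjective, and an isomorphism away from $x$. The set $D=\pi^{-1}(x)$ is the support of a non-zero effective Cartier divisor. Let $\mathcal{U}$ be the open subscheme of $\cX'$ obtained by deleting those irreducible components of the fiber $\cX'_s$ that are not contained in $D$. Then $\mathcal{U}_s\subseteq D$.

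We claim that $\mathcal{U}_s\neq\emptyset$. Let $\xi$ be the generic point of an irreducible component of $D$. By the principal ideal theorem, the local ring of $\cX'$ at $\xi$ has dimension~$1$. So the only irreducible closed subsets of $\cX'$ containing $\xi$ are $\cX'$ and the closure of $\xi$. The only component of $\cX'_s$ through $\xi$ is therefore this closure, which lies in $D$. Thus $\xi\in\mathcal{U}_s$.

All other fibers of $\mathcal{U}\to S$ agree with those of $\cX\to S$. So Theorem~\ref{thm:rumely}(a) applies to $\mathcal{U}$ and yields a closed subscheme that is finite and surjective over $S$. Take an irreducible component of it that dominates $S$, with the reduced structure. It has the form $\Spec O'$ for a domain $O'\supseteq O$ that is finite over $O$. Such a domain embeds in $\Zbar$. The morphism $\Spec O'\to\cX$ therefore gives an integral point $\chi\colon A\to B\to O'\subseteq\Zbar$. Some prime of $O'$ lies over $s$, and it maps to $x$ because $\mathcal{U}_s\subseteq D$. So $\fm$ is the preimage under $\chi$ of a prime of $O'$, and hence contains $\ker\chi$.\qed

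\subsection*{Proof of Lemma~\ref{lem:lift}:}

Let $\hat R$ be the $\fm$-adic completion of $R$. It is a Noetherian local ring and is flat over $R$. Put $\hat M=M\otimes_R\hat R$. For $K\in\cK(M)$, let $\hat K$ be the $\hat R$-submodule of $\hat M$ generated by the image of $K$. We first prove that
\begin{equation}\label{eq:intersection}
\bigcap_{K\in\cK(M)}\hat K=0.
\end{equation}
Suppose that this fails. Then the intersection contains an element $w\neq0$ whose annihilator $\fP\subseteq\hat R$ is prime.

\begin{enumerate}
\item \textbf{A domain with an integral point.}
By (F2), $\fP$ is an associated prime of $A\otimes_R\hat R$, where $A=R/\fp$ and the prime $\fp$ is the annihilator of a non-zero element of $M$. Since $N(M)=0$, the domain $A$ has an integral point. Let $A'$ be the normalization of $A$, which is finite over $A$ by (F3). A homomorphism to $\Qbar$ extends to any integral extension, and here the values of the extension are integral over $\Zbar$. So $A'$ has an integral point. By Lemma~\ref{lem:separate}, $A'$ is torsionless.

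\item \textbf{Identifying $\fP$.}
By flatness, $A\otimes_R\hat R$ embeds in $A'\otimes_R\hat R$. The latter is the product of the completions of $A'$ at the finitely many maximal ideals over $\fm$. These completions are domains by (F3). The annihilator in $\hat R$ of an element of this product is the intersection of the kernels of the maps from $\hat R$ to those factors in which the element is non-zero. As $\fP$ is prime, it equals one such kernel. So there is a maximal ideal $\fm'$ of $A'$ such that $\fP=\ker(\hat R\to C)$, where $C$ is the completion of $A'$ at $\fm'$.

\item \textbf{An integral point above $\fP$.}
By Lemma~\ref{lem:point}, $A'$ has an integral point $\chi$ with $\ker\chi\subseteq\fm'$. Since $C$ is faithfully flat over $A'_{\fm'}$, some prime of $C$ lies over $\ker\chi$. Let $\fQ$ be its preimage in $\hat R$, and $\fq$ its preimage in $R$. Then $\fQ\supseteq\fP$, and $\fq$ is the kernel of the integral point $R\to A'\to\Zbar$. In particular, $\fQ$ contains no non-zero integer.

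\item \textbf{The contradiction.}
For every $n$, we have $K(\fq,n)\in\cK(M)$ by Lemma~\ref{lem:separate}. So $w$ is an $\hat R$-linear combination of elements of $K(\fq,n)$, and $cw\in\fq^n\hat M$ for some integer $c\neq0$. Hence the image of $w$ in the localization $\hat M_\fQ$ lies in $\fQ^n\hat M_\fQ$ for every $n$. By (F1), this image is zero. That contradicts $\Ann(w)=\fP\subseteq\fQ$.
\end{enumerate}

This proves~\eqref{eq:intersection}. The rest is Chevalley's lemma, which here follows from compactness. Since $R/\fm$ is finite, $\hat R$ and $\hat M$ are profinite. Each $\hat K$ is a continuous image of a finite power of $\hat R$, and hence closed. The submodule $\fm^r\hat M$ is open. So the sets $\hat K\setminus\fm^r\hat M$ are compact. They form a downward directed family, and by~\eqref{eq:intersection} their intersection is empty. Hence one of them is empty, that is, $\hat K\subseteq\fm^r\hat M$ for some $K\in\cK(M)$. Since $\hat M/\fm^r\hat M=M/\fm^rM$, it follows that $K\subseteq\fm^rM$.\qed

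\subsection*{Proof of Corollary~\ref{cor:one}:}

Substitute values for the constants in arguments and guards. These values are part of the certificate. By Theorems~\ref{thm:complete} and~\ref{thm:decide}, it suffices to compute an equisatisfiable equational formula without index constants.

Replace ground applications in the $Q_j$ by fresh constants defined in $F$. Every $f$ of positive arity that still occurs in some $Q_j$ has $A_f\neq0$. Choose $m,n\geq1$ such that each $G_j$ has period $m$ on $x\geq n$ and on $x\leq-n$. Increase $n$ until no cell of positive arity occurs both in an instance of $\bigwedge_jQ_j$ with $x\geq n$ and in one with $x\leq-n$. This is possible because $A_fx+b=A_fx'+b'$ bounds $|x-x'|$.

Add the instances with $|x|<n$ to $F$. Rename each cell $f(a)$ of positive arity that occurs in an instance with $x\leq-n$ to $f^-(a)$, also in $F$, where $f^-$ is fresh. The remaining instances are those with $x=\pm(n+r+my)$, where $0\leq r<m$ and $y\geq0$. For a fixed sign and $r$, the truth value of $G_j$ does not depend on $y$. Take the conjunction of the substituted $Q_j$ for which it is true, under the guard $y\geq0$. This conjunction is uniform, with coefficient $mA_f$ for $f$ and $-mA_f$ for $f^-$.\qed

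\subsection*{Proof of Theorem~\ref{thm:dichotomy}:}

(a) By the Smith normal form, a coset is defined by a conjunction of equations and congruences. The empty relation is defined by $0=1$. So Theorems~\ref{thm:complete} and~\ref{thm:decide} apply.

\smallskip\noindent
(b) Let $P\neq\emptyset$. Assume that satisfiability of $P$-formulas without index constants and with the empty guard is not $\Pi^0_1$-hard. We show that $P$ is a coset.

Call a relation \emph{expressible} iff it is defined by an existentially quantified conjunction of linear equations and atoms $P(t_1,\dots,t_k)$ with linear terms $t_i$. Expressible relations are Presburger-definable. They are closed under finite intersections, and under images and preimages by integer affine maps. They may be used in $Q$, since each existential variable can be replaced by $h(\bar x)$ with a fresh symbol $h$.

\begin{enumerate}
\item \textbf{$\Z\setminus\{0\}$ is not expressible.}
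Let $q=\sum_\alpha q_\alpha\bar x^\alpha$ be an integer polynomial. For each monomial $\bar x^\alpha$ of degree at most $\deg q$, take a symbol $h_\alpha$. Put $h_0(0)=1$ and $h_\alpha(0)=0$ for $\alpha\neq0$ into $F$. Put the equations
\[ h_\alpha(\bar x+\unit_i)=\sum_{j=0}^{\alpha_i}\binom{\alpha_i}{j}h_{\alpha-j\unit_i}(\bar x) \]
into $Q$. By induction on the degree, their only model is $h_\alpha(\bar x)=\bar x^\alpha$. If $\Z\setminus\{0\}$ were expressible, we could add the conjunct $\sum_\alpha q_\alpha h_\alpha(\bar x)\neq0$. The formula would then be satisfiable iff $q$ has no integer zero, which is $\Pi^0_1$-hard~\cite{Matiyasevich}.

\item \textbf{For no prime $p$ is there an expressible $T$ with}
\[ \{(0,0),(1,0),(0,1)\}\;\subseteq\; T\;\subseteq\;\{(a,b)\mid p\text{ divides }ab\}. \]
Suppose that there is one. Given a finite set of Wang tiles, take a binary symbol $h_\tau$ for each tile $\tau$. Let $Q$ consist of $\sum_\tau h_\tau(x,y)=1$, of $T(h_\tau(x,y),h_{\tau'}(x+1,y))$ whenever $\tau'$ may not stand to the right of $\tau$, and of $T(h_\tau(x,y),h_{\tau'}(x,y+1))$ whenever $\tau'$ may not stand above $\tau$. The indicator functions of a tiling of the plane form a model. Conversely, in a model, each position $(x,y)$ has a tile $\tau$ with $p\nmid h_\tau(x,y)$, and any choice of such tiles is a tiling. The existence of a tiling is $\Pi^0_1$-hard~\cite{Berger}.

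\item \textbf{A finite expressible $S\subseteq\Z$ has at most one element.}
Otherwise, let $s<s'$ be its two smallest elements. Then $S\cap(s+s'-S)=\{s,s'\}$, so $\{0,1\}$ is expressible. The relation $\{(a,b)\mid a,b,a+b\in\{0,1\}\}$ contradicts Step~2.

\item \textbf{A non-empty expressible $S\subseteq\Z^n$ with $S+m\Z^n=S$ for some $m\geq1$ is a coset.}
Define
\begin{align*}
T&=\{(a,b)\mid(1-a-b)u+av+bw\in S\text{ for all }u,v,w\in S\},\\
I&=\{c\mid u+c(v-w)\in S\text{ for all }u,v,w\in S\}.
\end{align*}
In the definition of $T$, it suffices to let $u,v,w$ range over $S\cap[0,m)^n$. So $T$ is expressible. It contains $(0,0)$, $(1,0)$ and $(0,1)$. The set $I$ is a subgroup of $\Z$. If $1\in I$, then $S$ is a coset. Otherwise $I\subseteq p\Z$ for some prime $p$.

In that case, let $(a,b)\in T$. Compose the operation $(u,v,w)\mapsto(1-a-b)u+av+bw$ with itself along the full ternary tree of depth $m$. The result preserves $S$ and is a linear combination of $3^m$ arguments whose coefficients sum to $1$. Consider the $m$ leaves whose path takes the third branch once and the second branch otherwise. Each has the coefficient $c=a^{m-1}b$. Given $u,v,w\in S$, put $v$ at one of these leaves, $w$ at the other $m-1$, and $u$ at all remaining leaves. This shows that $S$ contains
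\[ (1-mc)u+cv+(m-1)cw\equiv u+c(v-w)\pmod m. \]
Hence $c\in I$, and so $p$ divides $ab$. Thus $T$ contradicts Step~2.

\item \textbf{An expressible $S\subseteq\Z$ that contains $0$ and $1$ equals $\Z$.}
Since $S$ is Presburger-definable, there is $m\geq2$ such that each of the expressible sets $S_i=\{n\mid i+mn\in S\}$ differs in finitely many elements from $\N$, $-\N$, $\Z$ or $\emptyset$.

In the first two cases, choose $n$ with $n,n+1\in S_i$. Then $S_i\cap(2n+1-S_i)$ is finite and contains both numbers, contrary to Step~3. In the third case, $S_i=\Z$. Indeed, if $n\notin S_i$, then $\{t\mid n+ct\in S_i\}=\Z\setminus\{0\}$ for large $c$, contrary to Step~1. So each residue class modulo $m$ lies in $S$ or meets $S$ in a finite set.

Suppose that the class of some $i$ meets $S$ in a finite set. By Step~4, $S+m\Z$ is a coset. It contains $0$ and $1$, so $S$ meets every class. For $0\leq j<m$, choose $s_j,s'_j\in S$ with $s_j\equiv i-j$ and $s'_j\equiv i-j+1$ modulo $m$. The expressible set
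\[ \{t\mid s_j+t(s'_j-s_j)\in S\text{ for all }0\leq j<m\} \]
contains $0$ and $1$. The map $t\mapsto s_j+t(s'_j-s_j)$ is injective and sends the class of $j$ into the class of $i$. So this set has finitely many elements in each class, contrary to Step~3. Hence $S=\Z$.

\item \textbf{$P$ is a coset.}
The smallest coset containing $P$ is the image of an injective affine map $\Z^n\to\Z^k$ that sends $0$ into $P$. Let $P'$ be the preimage of $P$. It is expressible, contains $0$, and generates the group $\Z^n$. For $u,v\in P'$, Step~5 applies to $\{t\mid u+t(v-u)\in P'\}$ and gives $2v-u\in P'$. Taking $v=0$ shows that $P'=-P'$. It follows that $u\pm2v\in P'$ for all $u,v\in P'$, and so $P'+2\Z^n=P'$. By Step~4, $P'$ is a coset, and hence so is $P$.\qed
\end{enumerate}

\subsection*{Proof of Theorem~\ref{thm:limits}:}

(a) Values of the constants $a,b,c$ extend to a model of
\[ f(0)=0\wedge f(b)=c\wedge\forall x\,.\,f(x+1)=f(x)+a \]
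iff $c=ab$. With one function symbol for each multiplication, any Diophantine equation becomes an equational formula of the stated kind. So satisfiability is undecidable~\cite{Matiyasevich}.

\smallskip\noindent
(b) Take a deterministic two-counter machine with states $0,\dots,s-1$, initial state $q_0$ and halting state $q_h$. Non-halting from empty counters is $\Pi^0_1$-hard~\cite{Minsky}. Encode the configuration $(q,a,b)$ as $s2^a3^b+q$. Let $p\in\{2,3\}$ be the prime of the counter used in state $q$. For an increment leading to $q'$, put
\[ f(sx+q)=f(spx+q') \]
into $Q$. For an instruction that decrements and goes to $q'$, or goes to $q''$ if the counter is zero, put
\[ f(spx+q)=f(sx+q')\;\wedge\bigwedge_{0<r<p}f(s(px+r)+q)=f(s(px+r)+q'') \]
into $Q$. Add $f(sx+q_h)=0$ to $Q$, and let $F$ be $f(s+q_0)=1$.

Each integer $n\not\equiv q_h\pmod s$ is the left argument of exactly one instance of these equations. This instance reads $f(n)=f(\delta(n))$, where the map $\delta$ extends the transition function of the machine. If the machine halts, the equations give $1=0$. Otherwise, let $f(n)=0$ if iterating $\delta$ from $n$ reaches the class of $q_h$, and let $f(n)=1$ if it does not. This is a model.

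\smallskip\noindent
(c) Use a binary symbol $f_q$ for each state. For the first counter, an increment gives $f_q(x,y)=f_{q'}(x+1,y)$. A conditional decrement gives
\[ x\geq1\Rightarrow f_q(x,y)=f_{q'}(x-1,y)\qquad\text{and}\qquad x\leq0\Rightarrow f_q(x,y)=f_{q''}(x,y). \]
The second counter is treated symmetrically. Add $f_{q_h}(x,y)=0$, and let $F$ be $f_{q_0}(0,0)=1$. The argument of (b) shows that the formula is satisfiable iff the machine does not halt.\qed

\end{document}
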